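\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\DV}{\mathcal{D}V}

\allowdisplaybreaks

\begin{document}

\title{Summation inequalities for Gauss collocation and their applications to discretized time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
This paper asks when a Lyapunov-Krasovskii functional that proves stability of a continuous-time linear system with interval time-varying delay also proves stability of a Runge-Kutta discretization, with no smallness condition on the step. The functionals considered do not depend on the current delay. They contain the usual single, double and triple integral terms, and $r$ polynomial moments of the state on each of finitely many subintervals. The step divides these subintervals, and the discrete delay is an integer sequence. A summation inequality for piecewise polynomials shows that every Gauss method with at least $r$ stages inherits stability. This threshold is sharp. For every consistent Runge-Kutta method whose stability function has order below $2r$, and every step dividing a constant delay, there is a system of dimension $2r+2$ that satisfies the Bessel-Legendre linear matrix inequality with $r$ moments and has an unstable discretization.
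\end{abstract}

\section{Introduction}\label{sec:1}

Delays arise wherever measurement, transmission or computation takes time, and they can destabilize an otherwise well designed loop \cite{GKC,F}. The main tool for their analysis is the Lyapunov-Krasovskii functional (LKF). Its derivative is bounded by an integral inequality, and the outcome is a linear matrix inequality (LMI). Jensen's inequality has been refined in turn by the Wirtinger-based inequality \cite{SG1}, the auxiliary function-based inequalities \cite{PLL} and the Bessel-Legendre inequalities \cite{SG2}. Each further term in these inequalities is paired with one further polynomial moment of the state in the LKF. For a constant delay, sufficiently many moments detect every exponentially stable system \cite{BSG}.

A parallel theory for discrete-time systems rests on summation inequalities \cite{SGF,HT,GKNT}. Hien and Trinh \cite{HT} refined the single and double discrete Jensen inequalities and applied them to an LKF with two moments and triple sums. One of their motivations is that discrete-time models come from discretization and are expected to behave like the original system. Their simplified inequalities \cite[Corollary 1]{HT} have the coefficients $1,3,5$ and $1,8$ for every length of the sum, and these are the coefficients of the integral inequalities in \cite{PLL}. This raises a question. \emph{If such an LKF has been found for the continuous-time system, is the discretized system automatically stable, however few samples cover the delay?}

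Numerical analysis answers this question in two extreme cases. If stability is independent of the delay, it is preserved by A-stable or algebraically stable Runge-Kutta methods \cite{Z,K,HFLC}. If only stability is assumed, the positive results concern special equations. Gauss methods preserve it for real scalar equations \cite{GH1}, and the implicit Euler method for complex scalar ones \cite{M1}. Symmetric methods fail for complex scalar equations \cite{GH2}, and Maset \cite{M2} proved that no Runge-Kutta method preserves stability for all linear systems with a constant delay. A given discretization can still be tested for each step separately \cite{Hu}. Systems certified by a delay-dependent LKF lie between the two extremes, and we know of no earlier answer for them.

In this paper the answer is shown to depend on the number $r$ of moments. We consider LKFs that do not depend on the current delay, steps that divide the subintervals of the LKF, and integer delay sequences; the precise class is given in Section II. The results are the following.
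\begin{itemize}
\item Every Gauss method with $s\ge r$ stages inherits stability for all such steps and delay sequences. The discrete LKF is explicit and uses the matrices of the continuous one (Theorems \ref{thm1} and \ref{thm2}).
\item Every consistent Runge-Kutta method whose stability function has order below $2r$ fails. For a constant delay and any step dividing it, however small, there is a certified system of dimension $2r+2$ whose discretization is unstable (Theorem \ref{thm3}).
\end{itemize}
For $r\geq1$, the least number of stages is therefore exactly $r$. The implicit midpoint (Tustin) rule suffices for one moment. The continuous counterpart of the LKF in \cite{HT} requires order four, and the two-stage Gauss method suffices for it.

Section II describes the class of functionals. The summation inequalities are proved in Section III. Section IV contains the stability conditions, the order barrier and two examples.

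\section{Preliminaries}\label{sec:2}

\textbf{Notations:} $\mathbb{Z}[a,b]$ is the set of integers from $a$ to $b$, and $\col\{\cdot\}$ stacks its arguments. The Euclidean norm is $|x|$. For any symmetric matrix $M$, definite or not, $|x|_M^2=x^TMx$. We write $M>0$ ($M\ge0$) if $M$ is positive definite (semidefinite). $H^1$ is the space of absolutely continuous functions $\varphi:[-h_2,0]\to\mathbb{R}^n$ with $\varphi'\in L^2$. The imaginary unit is $\ii$.

Consider the system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+A_dx(t-h(t)),\qquad 0\le h_1\le h(t)\le h_2,
\end{equation}
where $A,A_d\in\mathbb{R}^{n\times n}$ and $h_2>0$. Fix knots $-h_2=\theta_0<\dots<\theta_J=0$ and an integer $r\ge0$. Let $\mu(\varphi)$ stack the moments $\int_{\theta_{j-1}}^{\theta_j}\theta^m\varphi(\theta)d\theta$ for $0\le m<r$ and $1\le j\le J$, and let $\xi(\varphi)=\col\{\varphi(0),\mu(\varphi)\}$. A \emph{functional with $r$ moments} is
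\begin{equation}\label{V}
V(\varphi)=|\xi(\varphi)|_P^2+\int_{-h_2}^0|\varphi(\theta)|^2_{Q(\theta)}d\theta+\int_{-h_2}^0|\varphi'(\theta)|^2_{W(\theta)}d\theta,
\end{equation}
where $P$, $Q(\theta)$, $W(\theta)$ are symmetric and satisfy the following assumptions.
\begin{itemize}
\item[(H1)] Between consecutive knots, $Q$ is affine, $W$ is a polynomial of degree at most two, $Q'\ge0$ and $W'\ge0$. Moreover, $W$ is continuous and $W(-h_2)=0$.
\item[(H2)] $|\col\{x,\mu(\varphi)\}|_P^2+\int_{-h_2}^0|\varphi|_Q^2\,d\theta\ge0$ for all $x\in\mathbb{R}^n$ and $\varphi\in L^2$.
\end{itemize}
Assumption (H2) holds, for instance, when $P\ge0$ and $Q\ge0$. The derivative of $V$ at a history $\varphi$ with present velocity $v$ is
\begin{equation}\label{DV}
\DV(\varphi,v)=2\xi(\varphi)^TP\,\col\{v,\mu(\varphi')\}+2\int_{-h_2}^0\varphi^TQ\varphi'\,d\theta+|v|^2_{W(0)}-\int_{-h_2}^0|\varphi'|^2_{W'}\,d\theta .
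\end{equation}

\begin{definition}\label{def1}
A functional with $r$ moments is a \emph{certificate} for \eqref{sys} if, for some $\varepsilon>0$,
\begin{equation}\label{cert}
\DV\big(\varphi,A\varphi(0)+A_d\varphi(-h)\big)\le-\varepsilon|\varphi(0)|^2\quad\text{for all }\varphi\in H^1,\ h\in[h_1,h_2].
\end{equation}
A step $T>0$ is \emph{admissible} if all knots are integer multiples of $T$. We then put $\ell=h_2/T$.
\end{definition}

\begin{remark}\label{rm1}
Any criterion obtained by bounding \eqref{DV} with inequalities valid for all $\varphi$, such as those of \cite{SG1,PLL,SG2} and reciprocal convexity \cite{PKJ}, yields \eqref{cert}. Replacing sums by integrals in the LKF of \cite[Theorem 1]{HT} gives a functional with two moments and knots $-h_2,-h_1,0$. In the notation of \cite{HT}, it has $Q=Q_1$ and $W'=h_1R_1-\theta S_1$ on $(-h_1,0)$, and it has $Q=Q_2$ and $W'=(h_2-h_1)R_2-(\theta+h_1)S_2$ on $(-h_2,-h_1)$.
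\end{remark}

Fix $s\ge1$. Let $L$ be the Legendre polynomial of degree $s$ on $[0,1]$, with $L(1)=1$. The following facts are classical.

\begin{lemma}[Gauss quadrature]\label{lm1}
The polynomial $L$ is orthogonal to all polynomials of degree less than $s$, $L(0)^2=1$ and $\int_0^1L^2=1/(2s+1)$. Its zeros $c_1,\dots,c_s$ are simple and lie in $(0,1)$. There are weights $b_i>0$ such that $\int_0^1f=\sum_{i=1}^sb_if(c_i)$ for all polynomials $f$ of degree at most $2s-1$.
\end{lemma}

Every vector polynomial $p$ of degree at most $s$ splits as $p=\pi p+\hat pL$, where $\hat p\in\mathbb{R}^n$ and $\deg\pi p<s$. Note that $\pi p(c_i)=p(c_i)$.

\section{New summation inequalities}\label{sec:3}

The aim of this section is to bound the increment of $V$ over one step by a weighted sum of $s$ values of $\DV$. For this purpose each piece of a piecewise polynomial will be deformed into the next piece. Integrals without limits are taken over $[0,1]$ or $[0,1]^2$.

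Let $L^{(i)}$ be the $i$th derivative of $L$. For $z_0,\dots,z_{2s}\in\mathbb{R}^n$ define
\begin{equation}\label{psi}
\psi=\sum_{m=0}^{2s}\psi_mz_m,\qquad \psi_m(t,\theta)=\sum_{i+j=m}L^{(i)}(t)L^{(j)}(\theta).
\end{equation}
The polynomial $\psi$ is symmetric in $(t,\theta)$ and has degree at most $s$ in each variable. Differentiation gives
\begin{equation}\label{shift}
\partial_t\psi_m=\psi_{m+1}-L(t)L^{(m+1)}(\theta),\qquad \partial_\theta\psi_m=\psi_{m+1}-L^{(m+1)}(t)L(\theta),
\end{equation}
where $\psi_{2s+1}=0$. Put $\alpha=\sum_mL^{(m+1)}z_m$, which has degree less than $s$. By \eqref{shift} there is a polynomial $g(t,\theta)$ such that
\begin{equation}\label{g}
\partial_t\psi=g+\alpha(t)L(\theta),\qquad \partial_\theta\psi=g+L(t)\alpha(\theta).
\end{equation}
The first equality shows that $g$ has degree less than $s$ in $t$, and the second shows the same in $\theta$.

For a symmetric matrix polynomial $W$ of degree at most two, let
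\[
\sigma_W(p)=\int|p'(\theta)|^2_{W(\theta)}d\theta+\kappa|\hat p|^2_{W''},\qquad \kappa=\frac{s(s+1)}{2(2s+1)} .
\]

\begin{lemma}\label{lm2}
Let $\psi$ be as in \eqref{psi}, $p=\psi(0,\cdot)$ and $q=\psi(1,\cdot)$. For every symmetric matrix polynomial $W$ of degree at most two,
\begin{equation}\label{energy}
\sigma_W(q)-\sigma_W(p)=\int|q'|^2_{W(1)}-\int|p'|^2_{W(0)}-\iint|g|^2_{W'(\theta)}-\int|\alpha|^2_{W(1)-W(0)} .
\end{equation}
\end{lemma}

\begin{proof}
Equating the mixed derivatives in \eqref{g} gives
\begin{equation}\label{mixed}
\partial_tg+L'(t)\alpha(\theta)=\partial_\theta g+\alpha(t)L'(\theta).
\end{equation}
Multiply \eqref{mixed} by $2g^TW(\theta)$ and integrate over the square.

By orthogonality, $\int L'(t)g\,dt=[L(t)g]_{t=0}^{t=1}$. In view of \eqref{g} and $L(0)^2=L(1)^2=1$, the left-hand side becomes
\[
\int\Big[|g|_W^2+2L(t)g^TW\alpha(\theta)\Big]_{t=0}^{t=1}d\theta=\int\Big[|\partial_\theta\psi|_W^2\Big]_{t=0}^{t=1}d\theta=\int|q'|_W^2-\int|p'|_W^2 .
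\]
After integration by parts in $\theta$, the right-hand side becomes
\[
\int\Big[|\partial_t\psi|^2_W-|\alpha(t)|_W^2\Big]_{\theta=0}^{\theta=1}dt-\iint|g|^2_{W'}-2\iint\alpha(t)^T\partial_\theta(Wg)L(\theta).
\]
By symmetry, $\psi(t,0)=p(t)$ and $\psi(t,1)=q(t)$. Hence the first two terms form the right-hand side of \eqref{energy}.

In the third term $g$ may be replaced by $\partial_\theta\psi$, because $\int\alpha(t)L(t)dt=0$. If $f$ has degree at most $s$, then so does $(Wf')'$, and its coefficient of $\theta^s$ is $\frac12s(s+1)W''$ times that of $f$. Therefore $\int(Wf')'L=\kappa W''\hat f$. Let $\hat\psi(t)$ be the coefficient of $L$ in $\psi(t,\cdot)$. Then $\hat\psi'=\alpha$ by \eqref{g}, and the third term equals
\[
-2\kappa\int(\hat\psi')^TW''\hat\psi\,dt=-\kappa\big(|\hat q|^2_{W''}-|\hat p|^2_{W''}\big).
\]
Moving it to the left gives \eqref{energy}.
\end{proof}

\begin{lemma}\label{lm3}
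Let $p,q$ be vector polynomials of degree at most $s$ with $p(1)=q(0)$. There is a unique $\psi$ of the form \eqref{psi} with $\psi(0,\cdot)=p$ and $\psi(1,\cdot)=q$. The polynomials $f_i=\psi(c_i,\cdot)$ have the following properties.
\begin{itemize}
\item[(a)] If $W$ is symmetric, $\deg W\le2$ and $W'\ge0$ on $[0,1]$, then
\begin{equation}\label{ineqW}
\sigma_W(q)-\sigma_W(p)\le\sum_{i=1}^sb_i\Big(|q'(c_i)|^2_{W(1)}-|p'(c_i)|^2_{W(0)}-\int|f_i'|^2_{W'}\Big).
\end{equation}
If in addition $W(0)\ge0$, then $\sigma_W(p)\ge0$.
\item[(b)] If $Q$ is symmetric and affine with $Q'\ge0$, then
\begin{equation}\label{ineqQ}
\int|\pi q|_Q^2-\int|\pi p|_Q^2\le2\sum_{i=1}^sb_i\int f_i^TQf_i' .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Since $\psi(0,1)=\psi(1,0)$, the linear map $(z_m)\mapsto(\psi(0,\cdot),\psi(1,\cdot))$ takes values in the space of pairs with $p(1)=q(0)$. Both spaces have dimension $(2s+1)n$, so it suffices to prove injectivity. If $p=q=0$, then \eqref{energy} with $W=\theta I$ gives $g=0$ and $\alpha=0$. Thus $\psi$ is constant, hence zero. The nonzero derivatives of $L$ have positive leading coefficients, so $\psi_m$ has total degree exactly $2s-m$. Consequently all $z_m$ vanish.

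(a) By \eqref{g}, $f_i'=g(c_i,\cdot)$. The integrands in \eqref{energy} have degree at most $2s-2$ in $t$. Lemma \ref{lm1} therefore gives \eqref{ineqW}, once the last term of \eqref{energy} is dropped. Taking the constant polynomial $q=p(1)$ in \eqref{ineqW} shows that $\sigma_W(p)\ge0$ when $W(0)\ge0$.

(b) The polynomial $\Psi=\sum_{m=1}^{2s}\psi_{m-1}z_m$ is again of the form \eqref{psi}. Denote its data by $\tilde p,\tilde q,\tilde g,\tilde\alpha$. Since $\psi_0(c_i,\cdot)=0$, \eqref{shift} gives $\partial_t\Psi(c_i,\cdot)=f_i$. In particular, $\tilde p'(c_i)=f_i(0)=p(c_i)$, so $\tilde p'=\pi p$. Likewise $\tilde q'=\pi q$. Lemma \ref{lm2}, applied to $\Psi$ with the weight $Q$, yields
\[
\int|\pi q|_Q^2-\int|\pi p|_Q^2=\sum_ib_i\big(|f_i(1)|^2_{Q(1)}-|f_i(0)|^2_{Q(0)}\big)-\iint|\tilde g|^2_{Q'}-\int|\tilde\alpha|^2_{Q'} .
\]
On the other hand, Lemma \ref{lm1} and \eqref{g} give
\[
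\sum_ib_i\int|f_i|^2_{Q'}=\iint|\partial_t\Psi|^2_{Q'}=\iint|\tilde g|^2_{Q'}+\frac1{2s+1}\int|\tilde\alpha|^2_{Q'} .
\]
Since $2\int f_i^TQf_i'=\big[|f_i|_Q^2\big]_0^1-\int|f_i|^2_{Q'}$ and $Q'\ge0$, inequality \eqref{ineqQ} follows.
\end{proof}

Let $T$ be admissible. By a \emph{spline} we mean a continuous function that is a polynomial of degree at most $s$ on each cell $[jT,(j+1)T]$. For a spline $\varphi$ on $[-h_2,0]$, the function $\pi\varphi$ and the vectors $\hat\varphi_j$ are defined cell by cell, after mapping each cell onto $[0,1]$. Let $W_j''$ be the value of $W''$ on the $j$th cell. The discrete functional is
\begin{equation}\label{VT}
V_T(\varphi)=|\xi(\varphi)|_P^2+\int_{-h_2}^0|\pi\varphi|_Q^2\,d\theta+\int_{-h_2}^0|\varphi'|_W^2\,d\theta+\kappa T\sum_{j=-\ell}^{-1}|\hat\varphi_j|^2_{W_j''} .
\end{equation}

\begin{theorem}\label{thm1}
Let $V$ be a functional with $r\le s$ moments and let $T$ be admissible. Then $V_T\ge0$. Moreover, for every spline $u$ on $[-h_2,T]$ there are $\varphi_1,\dots,\varphi_s\in H^1$ such that
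\begin{equation}\label{interp}
\varphi_i(-jT)=u(c_iT-jT),\qquad j\in\mathbb{Z}[0,\ell],
\end{equation}
and, with both arguments of $V_T$ restricted to $[-h_2,0]$,
\begin{equation}\label{main}
V_T\big(u(T+\cdot)\big)-V_T(u)\le T\sum_{i=1}^sb_i\,\DV\big(\varphi_i,u'(c_iT)\big).
\end{equation}
\end{theorem}

\begin{proof}
Taking $T$ as the unit of time replaces $Q(\theta)$ by $TQ(T\theta)$ and $W(\theta)$ by $W(T\theta)/T$, and rescales the moments. Assumptions (H1), (H2) and the assertions are unchanged, so let $T=1$.

The last two terms of \eqref{VT} are the sum of $\sigma_W$ over the cells. This sum is nonnegative by Lemma \ref{lm3}(a), as (H1) implies $W\ge0$. Since $r\le s$, we have $\mu(\varphi)=\mu(\pi\varphi)$, so the sum of the first two terms is nonnegative by (H2). Thus $V_T\ge0$.

For $j\in\mathbb{Z}[-\ell,-1]$, let $\psi^j$ be given by Lemma \ref{lm3} for $p=u(j+\cdot)$ and $q=u(j+1+\cdot)$. Put $\Phi(t,j+\theta)=\psi^j(t,\theta)$ for $t,\theta\in[0,1]$. By symmetry, $\psi^j(t,0)=u(j+t)$ and $\psi^j(t,1)=u(j+1+t)$. Hence $\Phi$ is well defined and continuous, and $\varphi_i=\Phi(c_i,\cdot)$ satisfies \eqref{interp}. Also $\Phi(0,\cdot)=u$ and $\Phi(1,\cdot)=u(1+\cdot)$.

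The function $X(t)=\xi(\Phi(t,\cdot))$ is a polynomial of degree at most $s$. By Lemma \ref{lm1},
\[
|X(1)|_P^2-|X(0)|_P^2=2\sum_ib_i\,\xi(\varphi_i)^TPX'(c_i).
\]
By \eqref{g}, $\partial_t\Phi(c_i,\cdot)-\varphi_i'$ is a constant vector times $L$ on each cell. Its moments vanish because $r\le s$. Hence $X'(c_i)=\col\{u'(c_i),\mu(\varphi_i')\}$, and we have obtained the first term of \eqref{DV}.

Summing \eqref{ineqQ} over the cells gives the second term of \eqref{DV}. Finally, sum \eqref{ineqW} over the cells. Since $W$ is continuous and $W(-h_2)=0$, the boundary terms telescope to $\sum_ib_i|u'(c_i)|^2_{W(0)}$. This gives the last two terms of \eqref{DV} and proves \eqref{main}.
\end{proof}

\begin{remark}
In \cite{SGF,HT,GKNT} each integral inequality receives its own discrete version. In \eqref{main} the $\varphi_i$ are ordinary histories, so every integral inequality applies to them with its original constants. For $s=1$, $\varphi_1$ is the piecewise linear interpolant of the midpoint values of $u$.
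\end{remark}

\begin{remark}
The quadrature argument for $|X|_P^2$ is the classical proof of the nonlinear stability of Gauss methods \cite{BB,HW}. By \eqref{g}, $\psi$ solves the transport equation at the points $(c_i,c_j)$. Such Gauss collocation in two variables is known from multi-symplectic integration \cite{R}. Here it serves only as a device in the proof.
\end{remark}

\section{Stability of discretized systems with time-varying delay}\label{sec:4}

We now apply Theorem \ref{thm1} to Runge-Kutta discretizations of \eqref{sys}, and then show that the condition $s\ge r$ cannot be weakened.

\subsection{Stability conditions}

A Runge-Kutta method with real coefficients $a_{ij}$, $b_i$ and an admissible step $T$ turn \eqref{sys} into the discrete-time delay system
\begin{equation}\label{RK}
\begin{cases}
x_{k+1}=x_k+T\sum_{i=1}^sb_iF_{k,i},\qquad U_{k,i}=x_k+T\sum_{j=1}^sa_{ij}F_{k,j},\\
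F_{k,i}=AU_{k,i}+A_dU_{k-d(k),i},\qquad k\ge0 .
\end{cases}
\end{equation}
Here $d(k)$ is any integer sequence with $h_1\le Td(k)\le h_2$. The state is $X_k=\col\{x_k,U_{k-1},\dots,U_{k-\ell}\}$, where $U_k=\col\{U_{k,1},\dots,U_{k,s}\}$, and $X_0$ is arbitrary.

The $s$-stage \emph{Gauss method} is collocation at $c_1,\dots,c_s$, with the weights of Lemma \ref{lm1} \cite{HW}. That is, the polynomial $u$ of degree at most $s$ with $u(kT)=x_k$ and $u'((k+c_i)T)=F_{k,i}$ satisfies $u((k+c_i)T)=U_{k,i}$ and $u((k+1)T)=x_{k+1}$. For $s=1$ this is the implicit midpoint (Tustin) rule.

These pieces form a spline $u$ on $[0,\infty)$. A polynomial of degree at most $s$ is determined by its values at $c_1,\dots,c_s,1$. Working backwards from $x_0$, we can therefore extend $u$ uniquely to $[-h_2,0]$ so that it interpolates the initial stages. Write $u^{[k]}=u(kT+\cdot)$ on $[-h_2,0]$. It is a linear function of $X_k$.

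\begin{theorem}\label{thm2}
Assume that \eqref{sys} has a certificate $V$ with $r$ moments. For every Gauss method with $s\ge r$ stages and every admissible step $T$, equations \eqref{RK} are uniquely solvable and
\begin{equation}\label{decr}
V_T(u^{[k+1]})-V_T(u^{[k]})\le-\varepsilon T\sum_{i=1}^sb_i|U_{k,i}|^2 ,
\end{equation}
with $\varepsilon$ as in \eqref{cert}. System \eqref{RK} is exponentially stable, uniformly in the delay sequence.
\end{theorem}

\begin{proof}
Take any solution of the $k$th step and apply Theorem \ref{thm1} to $u(kT+\cdot)$. By \eqref{interp}, $\varphi_i(0)=U_{k,i}$ and $F_{k,i}=A\varphi_i(0)+A_d\varphi_i(-Td(k))$. Thus \eqref{cert} and \eqref{main} give \eqref{decr}.

The stage equations are a square linear system for $U_k$. If $X_k=0$, then $V_T(u^{[k]})=0$, and \eqref{decr} together with $V_T\ge0$ forces $U_k=0$. So this system is nonsingular.

Summing \eqref{decr} bounds $\sum_{k\ge0}|U_k|^2$ by a constant times $|X_0|^2$. Since $x_k=U_{k,1}-T\sum_ja_{1j}F_{k,j}$, it follows that $\sum_{k\ge0}|X_k|^2\le C|X_0|^2$, with $C$ independent of the delay sequence. The same bound from the initial time $j\le k$ gives $|X_k|^2\le C|X_j|^2$. Summing over $j$ gives $(k+1)|X_k|^2\le C^2|X_0|^2$. Hence $|X_k|\le\frac12|X_0|$ for some fixed $k$, and iteration yields uniform exponential stability.
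\end{proof}

\begin{corollary}\label{cor1}
If \eqref{sys} has a constant delay $h$ and is exponentially stable, then there is $s_0$ such that every Gauss method with $s\ge s_0$ stages gives an exponentially stable system \eqref{RK} for every step $h/\ell$, $\ell\ge1$.
\end{corollary}

\begin{proof}
It is proved in \cite{BSG} that exponential stability implies feasibility of the LMIs (9) of that paper for some order $r$. By the proof of \cite[Theorem 2]{BSG}, these LMIs provide a functional \eqref{V} with $J=1$ and $W=0$ that satisfies (H1), (H2) and \eqref{cert}. Take $s_0=r$.
\end{proof}

\begin{remark}
Theorem \ref{thm1} does not involve the system. If $\DV$ is bounded by a supply rate along a system with inputs, then the increment of $V_T$ along any solution of its Gauss discretization is bounded by the Gauss quadrature of the same supply rate. In particular, a bound on the $L^2$ gain proved by $V$ holds with the same constant for the weighted stage sequences.
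\end{remark}

\subsection{An order barrier}

Let $\mathcal{A}=(a_{ij})$, $b=(b_i)$ and $\mathbf 1=\col\{1,\dots,1\}$. The stability function of a Runge-Kutta method is $\mathcal{R}(z)=1+zb^T(I-z\mathcal{A})^{-1}\mathbf 1$. It has \emph{order} $\nu$ if $\mathcal{R}(z)-e^z$ has a zero of multiplicity exactly $\nu+1$ at the origin. The method is \emph{consistent} if $\nu\ge1$.

The counterexamples will have a constant delay $h$ and a certificate of the standard form
\begin{equation}\label{std}
V(\varphi)=|\xi(\varphi)|_P^2+\int_{-h}^0|\varphi|^2_{Q_0}\,d\theta+\int_{-h}^0(h+\theta)|\varphi'|^2_{R_0}\,d\theta,\qquad P,Q_0,R_0>0,
\end{equation}
with $J=1$. In the last term of \eqref{DV}, replace $\varphi'$ by its orthogonal projection onto the polynomials of degree at most $r$. The left-hand side of \eqref{cert} then becomes a quadratic form in $\col\{\varphi(0),\varphi(-h),\mu(\varphi)\}$. Negative definiteness of this form is the \emph{Bessel-Legendre LMI with $r$ moments}, cf.\ \cite{SG2}. For $r=1$ it uses the inequality of \cite{SG1}. For $r=2$ it uses the inequality of \cite{PLL} with coefficients $1,3,5$.

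\begin{theorem}\label{thm3}
Let the stability function of a Runge-Kutta method have order $\nu$, where $1\le\nu<2r$. For every $h>0$ and every integer $\ell\ge1$ there is a real system \eqref{sys} of dimension $2r+2$, with constant delay $h$, such that
\begin{itemize}
\item[(i)] it has a certificate \eqref{std} that satisfies the Bessel-Legendre LMI with $r$ moments;
\item[(ii)] system \eqref{RK} with $T=h/\ell$ and $d(k)=\ell$ has an exponentially growing solution.
\end{itemize}
\end{theorem}

\begin{proof}
Rescale time so that $h=1$. We construct a system in $\mathbb{C}^{r+1}$, identified with $\mathbb{R}^{2r+2}$. It consists of a slow oscillator and a filter that amplifies the error made by the method in the delay.

The frequency $\omega\in(0,1)$ is a small parameter. The letter $C$ and the symbol $O$ refer to constants that depend only on the method, $r$ and $\ell$. Put $\gamma=\omega^{\nu+1}$ and $\tau=\gamma\omega^{-r}$. The hypothesis $\nu<2r$ gives
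\begin{equation}\label{key}
\tau\ge\omega^r .
\end{equation}

\emph{Step 1: the numerical delay.} Near the origin, $\ell\log\mathcal{R}(z/\ell)=z+C_0z^{\nu+1}+O(|z|^{\nu+2})$ with $C_0\ne0$. This map is locally invertible. Let $\lambda$ be the preimage of $\ii\omega+\omega^{\nu+2}$, and put $\zeta=\mathcal{R}(\lambda/\ell)$ and $D=\zeta^{-\ell}$. Then $\lambda=\ii\omega-C_0(\ii\omega)^{\nu+1}+O(\omega^{\nu+2})$ and $D=\exp(-\ii\omega-\omega^{\nu+2})$. For small $\omega$, therefore,
\begin{equation}\label{est1}
|\zeta|>1,\qquad|\lambda-\ii\omega|\le C\gamma,\qquad|D-e^{-\lambda}|\ge\gamma/C .
\end{equation}

\emph{Step 2: the system.} After a change of basis, the moments of a scalar function are
\[
\mu_j(\varphi)=\int_{-1}^0\frac{(1+\theta)^{j-1}}{(j-1)!}\varphi(\theta)d\theta,\qquad j\in\mathbb{Z}[1,r].
\]
Let $e_j$ be the unit vectors of $\mathbb{R}^r$. Define the matrix $N$ by $Ne_j=-e_{j+1}$ for $j<r$ and $Ne_r=0$, and the vector $\beta$ by $\beta_j=1/(j-1)!$. Integration by parts gives
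\begin{equation}\label{mom}
\mu(\varphi')=N\mu(\varphi)+\beta\varphi(0)-e_1\varphi(-1).
\end{equation}
Let $G$ be the vector with entries $G_j=(-1)^{r-j}\binom r{j-1}$, and let $\Lambda=\mathrm{diag}\{\omega^{r-1},\dots,\omega,1\}$, the usual low-gain scaling for a chain of integrators \cite{Lin}. Since $e_r^T(zI-N)^{-1}e_j=(-1)^{r-j}z^{j-r-1}$,
\begin{equation}\label{gain}
1+e_r^T(zI-N)^{-1}\omega\Lambda G=(1+\omega/z)^r .
\end{equation}
The same identity with $\omega=1$ shows that $N_0=N-Ge_r^T$ has characteristic polynomial $(z+1)^r$. Note also that $\Lambda^{-1}N\Lambda=\omega N$.

Let $E(\theta)=e^{\ii\omega\theta}$. The system has state $x=\col\{y,w\}\in\mathbb{C}\times\mathbb{C}^r$ and reads
\begin{equation}\label{cex}
\begin{cases}
\dot y=(\ii\omega-\gamma)y+\rho f,\qquad f=w_r-\mu_r(E)y,\\
\dot w=Nw+\beta y-e_1y(t-1)-\omega\Lambda Gf .
\end{cases}
\end{equation}
To choose the gain $\rho$, put $E_\lambda(\theta)=e^{\lambda\theta}$ and
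\begin{align*}
f^0&=(\lambda+\omega)^{-r}\big[\lambda^r\mu_r(E_\lambda-E)+(-1)^r(D-e^{-\lambda})\big],\\
w^0&=\mu(E_\lambda)+(\lambda I-N)^{-1}\big[e_1(e^{-\lambda}-D)-\omega\Lambda Gf^0\big].
\end{align*}
By \eqref{gain}, $w_r^0-\mu_r(E)=f^0$. By \eqref{mom} applied to $E_\lambda$, we have $\lambda w^0=Nw^0+\beta-e_1D-\omega\Lambda Gf^0$. The first term in the bracket defining $f^0$ is $O(\omega^r\gamma)$, so \eqref{est1} gives $|f^0|\ge\gamma/(C\omega^r)$. We set
\begin{equation}\label{rho}
\rho=(\lambda-\ii\omega+\gamma)/f^0,\qquad\text{so that}\qquad|\rho|\le C\omega^r .
\end{equation}
Then $x^0=\col\{1,w^0\}$ satisfies $(A+DA_d)x^0=\lambda x^0$, where $A,A_d$ are the matrices of \eqref{cex}. Consequently
\[
x_k=\zeta^kx^0,\qquad U_{k,i}=\zeta^k\big[(I-\lambda\mathcal{A}/\ell)^{-1}\mathbf 1\big]_i\,x^0,\qquad F_{k,i}=\lambda U_{k,i}
\]
solve \eqref{RK}. Since $|\zeta|>1$, this proves (ii).

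\emph{Step 3: the certificate.} Let $\varphi$ be an arbitrary $H^1$ history of the component $y$, with $\varphi(0)=y$. A dot denotes the derivative \eqref{DV} along \eqref{cex}. For the rest of the proof, integrals and the $L^2$ norm $\|\cdot\|$ are taken over $[-1,0]$. Put
\[
\upsilon=-\gamma y+\rho f,\qquad\chi=\varphi-yE,\qquad\eta=\Lambda^{-1}(\mu(\varphi)-w),\qquad Z=\|\chi'\|^2+|\eta|^2+\tau^2|y|^2 .
\]
Since $\chi(0)=0$, we have $\sup|\chi|\le\|\chi'\|$. From \eqref{mom} and \eqref{cex},
\begin{equation}\label{dyn}
f=\mu_r(\chi)-\eta_r,\quad\ \dot y=\ii\omega y+\upsilon,\quad\ \tfrac d{dt}\mu(\chi)=\mu(\chi'-\upsilon E),\quad\ \dot\eta=\omega\big(N_0\eta+G\mu_r(\chi)\big).
\end{equation}
Inequalities \eqref{rho} and \eqref{key} now give
\begin{equation}\label{small}
|\upsilon|\le C\omega^r\sqrt Z,\qquad\omega^r|y|\le\sqrt Z .
\end{equation}

The first building block is $V_1=\int(1+\theta)|\varphi'|^2$. It satisfies
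\[
\dot V_1=|\ii\omega y+\upsilon|^2-\|\chi'+yE'\|^2\le-\|\chi'\|^2-2\re\Big(\bar y\int\overline{E'}\chi'\Big)+2\omega|y||\upsilon|+|\upsilon|^2 .
\]
To cancel the cross term, let $K(\theta)=\ii\omega(1+\theta)\sum_{j<r}(\ii\omega\theta)^j/j!$. Then $K(-1)=0$ and $\deg K'<r$. Uniformly on $[-1,0]$, we have $K'=O(\omega)$ and $K'-\ii\omega K=E'+O(\omega^{r+1})$. Put $V_2=2\re(\bar y\int\overline{K'}\chi)$, which is a quadratic form in $y$ and $\mu(\chi)$. Since $\int\overline{K'}\chi=-\int\overline K\chi'$, \eqref{dyn} gives
\[
\dot V_2\le2\re\Big(\bar y\int\overline{(K'-\ii\omega K)}\,\chi'\Big)+C\omega|\upsilon|\big(\|\chi'\|+|y|\big).
\]
The two cross terms add up to at most $C\omega^{r+1}|y|\|\chi'\|$. Using \eqref{small}, we obtain
\begin{equation}\label{V12}
\dot V_1+\dot V_2\le-\|\chi'\|^2+C\omega Z .
\end{equation}

Next, let $Y>0$ solve $YN_0+N_0^TY=-2I$, and put
\[
V_3=|\mu(\chi)|^2,\qquad V_4=\omega^{-1}\eta^*Y\eta,\qquad V_5=\gamma\omega^{-2r}|y|^2 .
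\]
By \eqref{rho}, \eqref{dyn}, \eqref{small} and Young's inequality,
\begin{gather*}
\dot V_3\le C\|\chi'\|^2+C\omega Z,\qquad\dot V_4\le-|\eta|^2+C\|\chi'\|^2,\\
\dot V_5\le-\tau^2|y|^2+\omega^{-2r}|\rho f|^2\le-\tau^2|y|^2+C\big(\|\chi'\|^2+|\eta|^2\big).
\end{gather*}
Let $V_*=V_1+V_2+\delta(V_3+V_4)+\delta^2V_5$, where $0<\delta<1$. Together with \eqref{V12}, these bounds give
\[
\dot V_*\le-(1-C\delta)\|\chi'\|^2-(\delta-C\delta^2)|\eta|^2-\delta^2\tau^2|y|^2+C\omega Z .
\]
Choose first $\delta$ and then $\omega$ sufficiently small. Then $\dot V_*\le-\frac12\delta^2Z$.

Furthermore, $V_5\ge|y|^2$ by \eqref{key}, and $|V_2|\le C\omega|y||\mu(\chi)|$. For small $\omega$, the form $V_*-V_1$ is therefore positive definite in $(y,\mu(\chi),\eta)$. Equivalently, it is positive definite in $(y,w,\mu(\varphi))$.

\emph{Step 4: the standard form.} Fix such an $\omega$. Let $\phi$ be the history of the whole state $x$, and put
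\[
V_6=\delta_1|\mu(\phi)|^2+\int\big(|\phi|^2+(1+\theta)|\phi'|^2\big).
\]
For small $\delta_1>0$, $\dot V_6\le C(|x|^2+|\dot x|^2)-\frac12\|\phi'\|^2$. The quantities $|y|^2$, $|w|^2$ and $|\varphi(-1)|^2$ are bounded by multiples of $Z$, with constants that now depend on $\omega$. Hence so is $|x|^2+|\dot x|^2$. For small $\delta_2>0$, the functional $V=V_*+\delta_2V_6$ thus has the form \eqref{std} and satisfies
\begin{equation}\label{strict}
\dot V\le-\varepsilon\big(|\phi(0)|^2+\|\phi'\|^2\big)
\end{equation}
for some $\varepsilon>0$. In particular, it is a certificate.

Finally, let $\phi$ be a polynomial of degree at most $r+1$. If $\col\{\phi(0),\phi(-1),\mu(\phi)\}=0$, then $\phi'$ is orthogonal to all polynomials of degree at most $r$, so $\phi=0$. By a dimension count, this vector takes every value as $\phi$ ranges over these polynomials. For such $\phi$ the projection leaves $\phi'$ unchanged. Hence \eqref{strict} implies the Bessel-Legendre LMI, and (i) is proved.
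\end{proof}

We say that a method \emph{inherits certificates with $r$ moments} if, whenever \eqref{sys} has such a certificate, all solutions of \eqref{RK} tend to zero for every admissible step and every delay sequence.

\begin{corollary}\label{cor2}
Let $r\ge1$. The $s$-stage Gauss method inherits certificates with $r$ moments if and only if $s\ge r$. No consistent Runge-Kutta method with fewer than $r$ stages inherits them. A consistent method with exactly $r$ stages that inherits them has the stability function of the Gauss method.
\end{corollary}

\begin{proof}
The stability function of an $s$-stage method is a quotient of polynomials of degree at most $s$. Its order is therefore at most $2s$. Equality holds only for the diagonal Pad\'e approximant of $e^z$, which is the stability function of the Gauss method \cite[Sections IV.3 and IV.5]{HW}. Apply Theorems \ref{thm2} and \ref{thm3}.
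\end{proof}

\begin{remark}
By Remark \ref{rm1} and Theorem \ref{thm2}, the two-stage Gauss method inherits the continuous counterpart of the LKF in \cite{HT}, including its triple integrals. For $h_1=h_2$ and $S_1=0$, that LKF reduces to \eqref{std} with $r=2$. By \eqref{strict}, a small $S_1>0$ may be added to the certificate of Theorem \ref{thm3}. So both Euler methods ($\nu=1$), the Tustin rule ($\nu=2$) and the two-stage Radau IIA method ($\nu=3$) fail to inherit it.
\end{remark}

\begin{remark}
Taking $r>\nu/2$ in Theorem \ref{thm3} recovers the theorem of Maset \cite{M2} for consistent methods. Theorem \ref{thm3} also locates a counterexample at a specific level of the LMI hierarchy. For Gauss methods, Theorem \ref{thm2} shows that there is none at a lower level.
\end{remark}

\subsection{Examples}

\begin{example}
Consider $\dot x(t)=-x(t-h(t))$ with $0\le h(t)\le1$, and let $V(\varphi)=\varphi(0)^2+\int_{-1}^0(1+\theta)\varphi'(\theta)^2d\theta$. Jensen's inequality gives
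\[
\DV(\varphi,-\varphi(-h))\le-2\varphi(0)\varphi(-h)+\varphi(-h)^2-\big(\varphi(0)-\varphi(-h)\big)^2=-\varphi(0)^2 .
\]
So $V$ is a certificate with no moments. By Theorem \ref{thm2}, every Gauss discretization with $T=1/\ell$ is exponentially stable for all sequences $d(k)\in\mathbb{Z}[0,\ell]$. In contrast, the explicit Euler method with $T=1$ and $d(k)=1$ gives $x_{k+1}=x_k-x_{k-1}$, whose nonzero solutions have period six.
\end{example}

\begin{example}
The failure of the Tustin rule for $r=2$ can already be seen in the plane. For $\epsilon>0$ and $x\in\mathbb{C}$, consider
\begin{equation}\label{ex2}
\dot x(t)=2\ii x(t)+\epsilon(24+6\ii)\big(x(t-1)+\ii x(t)\big).
\end{equation}
With $T=1$, the Tustin rule has the periodic solution $x_k=\ii^k$. Indeed, $U_k=\frac12(1+\ii)\ii^k$, so $U_{k-1}+\ii U_k=0$ and $x_{k+1}-x_k=2\ii U_k$.

To certify \eqref{ex2}, write $x=\varphi(0)$, $m_0=\int_{-1}^0\varphi\,d\theta$ and $m_1=\int_{-1}^0(2\theta+1)\varphi\,d\theta$. Take
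\begin{align*}
V(\varphi)={}&\epsilon^{-1}|x|^2+30\,\re\big(\bar x[(1-\ii)m_0-(1+\ii)m_1]\big)+1000\,\epsilon\big(|m_0|^2+|m_1|^2\big)\\
&+\int_{-1}^0(1+\theta)|\varphi'|^2d\theta .
\end{align*}
The first line is positive definite because $1000>4\cdot15^2$. Let
\[
\zeta_0=x-\varphi(-1),\qquad\zeta_1=x+\varphi(-1)-2m_0,\qquad\zeta_2=\zeta_0-6m_1 .
\]
Then $\dot m_0=\zeta_0$, $\dot m_1=\zeta_1$, and $\int_{-1}^0|\varphi'|^2d\theta\ge|\zeta_0|^2+3|\zeta_1|^2+5|\zeta_2|^2$ by Bessel's inequality. Up to a quadratic form in $(x,\zeta_0,\zeta_1,\zeta_2)$ with coefficients $O(\epsilon)$, the derivative of $V$ is therefore at most
\begin{align*}
&-20|x|^2+2\re\big(\bar x(1-\ii)(\zeta_0+5\zeta_2)\big)-|\zeta_0|^2-3|\zeta_1|^2-5|\zeta_2|^2\\
&\qquad=-8|x|^2-|\zeta_0-(1+\ii)x|^2-3|\zeta_1|^2-5|\zeta_2-(1+\ii)x|^2 .
\end{align*}
This form is negative definite. So $V$ is a certificate with two moments for all small $\epsilon$. For these $\epsilon$, the two-stage Gauss discretization of \eqref{ex2} is exponentially stable for every step $1/\ell$.
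\end{example}

\section{Conclusion}

A summation inequality has been proved that bounds the increment of a discretized LKF by the Gauss quadrature of the derivative of the continuous one. For functionals \eqref{V} with $r\ge1$ moments, admissible steps and integer delay sequences, it shows that the $r$-stage Gauss method inherits stability without any new LMI being solved. No consistent Runge-Kutta method with fewer stages has this property. Two cases have not been settled here: other methods of order at least $2r$, such as Radau IIA methods with more than $r$ stages, and functionals whose matrices or integration limits depend on the current delay.

\end{document}
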